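# Minimax recovery of Gaussian and copula factors in high-dimensional factor copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model of Verhoijsen and Krupskiy, $d$ standard normal variables load on $p$ Gaussian factors, and their residuals follow a homogeneous one-factor copula. Proxies for the factors are known to be consistent when $p\le 3$, the factors are strong, and the sample size $n$ tends to infinity before $d$ does. For any $n$, $d$ and known $p$, we construct proxies that separate the copula factor from the Gaussian factors. For a held-out observation, and up to a rotation of the Gaussian factors, their mean squared error per factor is at most a constant times $\min\{1,\,1/s+d/(ns^2)+p/n\}$, where $s\ge1$ is the factor strength. The linking copula is unknown and arbitrary, provided that the residual correlation stays away from zero and one. The average residual variance must stay away from zero. We prove a matching minimax lower bound when $s$ is at most a small multiple of $d/p$, its largest possible order. For unknown continuous margins, a rank-based version has in-sample error $O(1/s+d\log n/(ns))$ per factor.

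**Keywords:** factor copulas, proxy variables, weak factors, minimax rates

**MSC 2020:** Primary 62H05, 62H25, secondary 62C20

## 1 Introduction

A Gaussian factor model explains the correlations of many variables by a few latent ones. A large cross-section is helpful in such models, because the latent variables can then be recovered from weighted averages of the data [1]. Gaussian dependence is symmetric, however. The factor copulas of Krupskii and Joe [10] allow for asymmetry, at the price of a likelihood that requires numerical integration. This cost can be avoided by replacing the latent variables with proxies, as proposed in [11]. Fan and Joe [6] developed conditional expectation proxies and studied their consistency in one-factor, bi-factor and oblique factor models.

Verhoijsen and Krupskiy [17] combined the two constructions, with $p$ Gaussian factors and a one-factor copula for the residuals. Their main results, Theorems 3.5, 3.6 and 3.8, establish the convergence of proxies for both kinds of factor. These results require $p\le3$ and factors of full strength. With estimated loadings they give no rate, and the limit $n\to\infty$ is taken before $d\to\infty$, an order that the authors describe as crucial.

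Much is known about the linear span of the factors in general factor models. Principal components with weak loadings are studied in [2,4,5]. For factors of strength $s$ and sub-Gaussian errors, Gu, Liao and Cai [9] obtain factor scores with squared error of order $1/s$ per factor once $n\gg d/s$. In our notation, the minimax squared error for a singular subspace under i.i.d. noise is $1/s+d/(ns^2)$, a result of Cai and Zhang [3]. Zhou and Chen [21] attain it up to logarithms for heteroskedastic noise and ill-conditioned signals, under restrictions on the rank. These results do not say which direction in the span is the copula factor. Until that direction is found, neither the copula factor nor the Gaussian factors have been recovered.

The main contribution of this article is to show that the two kinds of factor can be separated at the optimal rate. Under Condition 3.1 below, and for $1\le s\le c_0d/p$, the minimax squared error per factor for a held-out observation is of order
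$$
\min\Big\{1,\ \frac1s+\frac{d}{ns^2}+\frac pn\Big\}.
$$
This removes the restriction to three factors, the need for strong factors and the order of the limits. The new step is the separation. The copula factor loads on the residual scales, and each scale is estimated with an error of order $n^{-1/2}$. Adding up these errors costs $d/(ns)$, which can diverge while the optimal rate tends to zero. We use the exchangeability of the residuals to make the scale errors average out across variables.

The rest of the article is arranged as follows. Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. Appendix A compares our conditions with those of [17], and Appendix B contains the proofs.

## 2 Model outline and inference

Section 2.1 recalls the model of [17], and Section 2.2 defines the proxies. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\sigma_k$ for the $k$th largest singular value and $M^+$ for the Moore–Penrose inverse. For $O$ in the orthogonal group $\mathcal O_p$, let $O^\sharp=\operatorname{diag}(O,1)$.

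### 2.1 Model outline

Let $V\sim U(0,1)$. Given $V$, let $\epsilon_1,\dots,\epsilon_d$ be i.i.d., and assume that each is unconditionally $N(0,1)$. The copula of $(\epsilon_j,V)$ is the linking copula. Let $Z\sim N(0,I_p)$, $p\ge1$, be independent of $(V,\epsilon)$. The observed variables are
$$
X_j=\lambda_j^TZ+\gamma_j\epsilon_j,\qquad \gamma_j=(1-\|\lambda_j\|^2)^{1/2},\qquad j=1,\dots,d. \tag{2.1}
$$
Put $m(V)=E(\epsilon_1\mid V)$ and $\eta=E\,m(V)^2=\operatorname{Corr}(\epsilon_1,\epsilon_2)$. We call $Z_0=m(V)/\sqrt\eta$ the copula factor. It is the standardised limit of the proxy in [17, Theorem 3.8], and it is monotone in $V$ whenever $m$ is.

Let $q=p+1$, let $\Lambda$ have rows $\lambda_j^T$, and set $D=\operatorname{diag}(\gamma)$ and $e_j=\epsilon_j-m(V)$. Then
$$
X=BF+De,\qquad B=(\Lambda,\sqrt\eta\,\gamma),\qquad F=(Z^T,Z_0)^T, \tag{2.2}
$$
with $EFF^T=I_q$, $E(e\mid Z,V)=0$ and $Eee^T=(1-\eta)I_d$. The vector $e$ need not be independent of $F$, and its conditional variance may be unbounded. If $u$ denotes the last coordinate vector of $\mathbb R^q$, then $Bu=\sqrt\eta\,\gamma$.

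The strength of the factors is the smallest eigenvalue of $B^TB$. It can be small even when all loadings are large.

**Example 2.1.** Let $p=1$, let $\eta\in(0,1)$ be fixed, let $d$ be even, and take $\lambda_j=0.6+(-1)^ja$ with $0<a\le0.2$. By Appendix A, the strength is of order $da^2$. The conditions of [17] require $a$ to stay away from zero. Theorem 3.4 gives consistent proxies for both factors whenever $n$, $da^2$ and $nda^4$ tend to infinity. For large $d$, this allows $a$ to be much smaller than $n^{-1/2}$.

### 2.2 Inference

Suppose that $n$ independent copies of $X$ are observed and that $p$ is known. Form four disjoint $N\times d$ data matrices $\mathbf X_1,\dots,\mathbf X_4$, where $N=\lfloor n/4\rfloor$. A tilde indicates that each row $x$ has been multiplied by
$$
\omega(x)=(1+\|x\|^2/d)^{-1/2}. \tag{2.3}
$$
For two $N\times d$ matrices $\mathbf M,\mathbf M'$, define
$$
T=\mathbf M^T(\mathbf M\mathbf M^T+dI_N)^{-1/2},\qquad \mathcal U(\mathbf M,\mathbf M')=TQ, \tag{2.4}
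$$
where $Q$ consists of $q$ leading right singular vectors of $\mathbf M'T$. Note that $\|T\|\le1$.

The first step produces weights for the whole factor space:
$$
U=\mathcal U(\tilde{\mathbf X}_1,\tilde{\mathbf X}_2),\qquad W=U\,(U^T\mathbf X_4^T\mathbf X_4U/N)^{-1/2}.
$$

The second step estimates the residual scales. Draw independent uniform signs $\chi_1,\dots,\chi_d$. Let $J_\pm=\{j:\chi_j=\pm1\}$, let $\Pi_\pm$ be the corresponding coordinate projections, and put $U_\pm=\mathcal U(\tilde{\mathbf X}_3\Pi_\pm,\tilde{\mathbf X}_2)$. Let $M_\pm$ project onto the orthogonal complement of the column space of $\mathbf X_4U_\mp$. With $\mathbf X_{4,j}$ denoting column $j$, set
$$
g_j=\|M_\pm\mathbf X_{4,j}\|/\sqrt N,\qquad j\in J_\pm .
$$
Thus each variable is regressed on scores built from the other half of the variables.

The third step scores $g$ as if it were an observation. Since $g$ estimates a multiple of $Bu$, its score should point towards the copula factor. Choose $G\in\mathcal O_q$ whose last row is a positive multiple of $W^Tg$, and define
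$$
\hat F(x)=\text{the projection of }GW^Tx\text{ onto the centred ball of radius }\sqrt N. \tag{2.5}
$$
The first $p$ coordinates are the Gaussian proxies, and the last is the copula proxy. If $W^Tg=0$, any $G$ is allowed. If $N<q$ or $W$ is undefined, set $\hat F=0$. All choices are made by fixed measurable rules. The procedure has no tuning parameter.

Several ingredients have precedents. The product of two data blocks in (2.4) is a regularised form of the cross-data matrix of Yata and Aoshima [20]. Splitting both observations and variables is familiar from bi-cross-validation [14], and (2.3) is related to spherical principal components [12].

When each $X_j$ is observed only through an unknown strictly increasing transformation, we use a simpler procedure. Let $\hat{\mathbf X}$ be the $n\times d$ matrix of normal scores $\Phi^{-1}(\mathrm{rank}/(n+1))$, ranked within columns. Let $K$ consist of its $q$ leading left singular vectors, and put
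$$
\hat B=\hat{\mathbf X}^TK/\sqrt n,\qquad \hat g_j=\|(I-KK^T)\hat{\mathbf X}_j\|/\sqrt n,\qquad \hat{\mathbf F}^{\rm rk}=\sqrt n\,KG^T. \tag{2.6}
$$
Here $G\in\mathcal O_q$ has last row a positive multiple of $\hat B^+\hat g$, and is arbitrary if that vector is zero.

## 3 Theoretical results

The proofs are given in Appendix B. Fix $\xi\in(0,1/4]$. The positive constants $c$ and $C$ depend only on $\xi$ and may change between occurrences.

**Condition 3.1.** For some $s\ge1$:

(i) $\xi\le\eta\le1-\xi$;

(ii) $\|\gamma\|^2\ge\xi d$;

(iii) $B^TB\succeq sI_q$.

Let $\mathcal M(d,p,s)$ be the class of models (2.1) that satisfy this condition. In any such model, $qs\le\operatorname{tr}(B^TB)\le d$. Write
$$
\kappa=\frac1s+\frac d{ns^2},\qquad r=\kappa+\frac pn .
$$

A proxy rule is a map $f=(f_G,f_0):\mathbb R^d\to\mathbb R^p\times\mathbb R$ computed from the sample, possibly with additional randomisation. Let $\mathcal D$ denote the sample and the randomisation. For an independent copy $(X,Z,Z_0)$, define
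$$
L_G(f)=\min_{O\in\mathcal O_p}E\big[\|f_G(X)-OZ\|^2\mid\mathcal D\big],\qquad
L(f)=L_G(f)+E\big[(f_0(X)-Z_0)^2\mid\mathcal D\big].
$$
The rotation is needed because $(\Lambda O^T,OZ)$ and $(\Lambda,Z)$ give the same observations. It is not allowed to mix $Z$ with $Z_0$ or to change the sign of $Z_0$.

The first lemma says that the column space of (2.4) contains small weights that reproduce the factors.

**Lemma 3.2.** (Weights for the factor space) *Assume Condition 3.1 and $r\le c$ for a sufficiently small $c$. Let $\Pi$ be a fixed coordinate projection with $B^T\Pi B\succeq B^TB/4$. For independent blocks $\mathbf X,\mathbf X'$ of $N$ observations, let $U=\mathcal U(\tilde{\mathbf X}\Pi,\tilde{\mathbf X}')$, with $T$ as in (2.4). With probability at least $1-C/N$, the matrix $B^TU$ is invertible and $A=U(B^TU)^{-1}$ satisfies*
$$
A^TB=I_q,\qquad s\|A^Tx\|^2\le\|BA^Tx\|^2\le Cs\kappa\|T^Tx\|^2\quad\text{for all }x\in\mathbb R^d. \tag{3.1}
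$$

Let $\mathcal E$ be the event that this conclusion holds for the matrix $U$ of the first step, where $\Pi=I$, and let $A$ be the corresponding weights. The next lemma locates the copula factor.

**Lemma 3.3.** (Separation by residual scales) *Assume Condition 3.1 and $r\le c$ for a sufficiently small $c$. There are a random variable $t>0$ and an event $\mathcal E'\subset\mathcal E$ such that*
$$
P(\mathcal E')\ge1-C/N-4q/s,\qquad E\big[\|tA^Tg-u\|^2\,1_{\mathcal E'}\big]\le Cq\kappa .
$$

Together, the two lemmas give the main result.

**Theorem 3.4.** (Rate of convergence in $L_2$ of all proxies) *For all $n,d,p\ge1$ and every model satisfying Condition 3.1, the rule (2.5) satisfies*
$$
\frac1p\,E\,L(\hat F)\le C\min\Big\{1,\ \frac1s+\frac d{ns^2}+\frac pn\Big\}.
$$

No rule, linear or otherwise, has a better worst-case rate.

**Theorem 3.5.** (Minimax lower bound) *There are absolute constants $c_0,c>0$ such that, if $1\le s\le c_0d/p$, then for every $n$ and every proxy rule $f$,*
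$$
\sup_{\mathcal M(d,p,s)}\frac1p\,E\,L_G(f)\ge c\min\Big\{1,\ \frac1s+\frac d{ns^2}+\frac pn\Big\}.
$$
*This remains true if the supremum is restricted to Gaussian linking copulas.*

The following is an immediate consequence of the two theorems.

**Corollary 3.6.** (Necessary and sufficient conditions) *Along any sequence $(n,d,p,s)$ with $1\le s\le c_0d/p$, rules with $\sup_{\mathcal M(d,p,s)}EL(f)/p\to0$ exist if and only if*
$$
s\to\infty,\qquad ns^2/d\to\infty,\qquad n/p\to\infty .
$$

When $s$ is of order $d/p$, the bound of Theorem 3.4 is $O(p/d+p/n)$. In the setting of [17], as described in Appendix A, every proxy therefore has mean squared error $O(1/d+1/n)$, however $n$ and $d$ grow.

The last result treats unknown margins and the factors of the observed sample. Let $\mathbf F$ be the $n\times q$ matrix of these factors.

**Theorem 3.7.** (Rank-based proxies) *Assume Condition 3.1 and $n\ge q$. Then*
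$$
\frac1{np}\,E\min_{O\in\mathcal O_p}\|\hat{\mathbf F}^{\rm rk}-\mathbf FO^\sharp\|_{\rm F}^2\le C\Big(\frac1s+\frac{d\log n}{ns}\Big).
$$

## 4 Discussion

With standard normal margins and $1\le s\le c_0d/p$, Theorems 3.4 and 3.5 determine the minimax error up to a constant depending only on $\xi$. The linking copula needs no density, monotonicity or parametric form, and the condition number of $B$ is unrestricted.

The results concern new estimators, and we make no claim about the moment estimator of [17] under joint limits. When $p$ grows, the optimality statement concerns the error averaged over factors. For the copula factor alone, our upper bound is $Cpr$. We have not studied numerical performance.

Two questions remain open. One is the optimal rate with unknown margins when $s$ is much smaller than $d/p$. The other is the treatment of linking copulas that differ between variables, since Lemma 3.3 uses their equality.

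## Appendix

### A Validity of Condition 3.1

Suppose that $0<\eta<1$ and $\gamma_j\ge\gamma_->0$ for all $j$. Put $\delta_j=\lambda_j/\gamma_j$ and $S=\sum_j(\delta_j-\bar\delta)(\delta_j-\bar\delta)^T$. For $a\in\mathbb R^p$ and $b\in\mathbb R$, the quantity $\|\Lambda a+\sqrt\eta\,b\gamma\|^2$ lies between $\gamma_-^2$ times and one times
$$
\sum_j(\delta_j^Ta+\sqrt\eta\,b)^2=a^TSa+d(\bar\delta^Ta+\sqrt\eta\,b)^2 .
$$
Also $\|\bar\delta\|\le1/\gamma_-$ and $\|S\|\le d/\gamma_-^2$. Hence the smallest eigenvalues of $B^TB$ and $S$ agree up to constants depending on $\gamma_-$ and $\eta$.

Now consider a fixed infinite sequence of variables satisfying Condition 3.1 of [17], with $\eta\ne0$ as in their model. Invertibility of the correlation matrix for large $d$ gives $\eta<1$. Their correlations stay away from one, which forces $\inf_j\gamma_j>0$. Otherwise a subsequence of the $\lambda_j$ would converge to a unit vector, and the corresponding correlations would tend to one.

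The vectors $\Delta_k$ in their condition have Gram matrix $2S/d$. Their norm and angle restrictions bound its diagonal, and the determinant of its normalised version, away from zero. The smallest eigenvalue of $S$ is therefore of order $d$. Thus our Condition 3.1 holds for large $d$, with some $\xi$ and with $s$ of order $d$.

For known loadings, the extension to any $p$ is elementary: each coordinate of $B^+X-F=B^+De$ has variance at most $1/s$.

### B Proofs

We use three published inequalities. Constants with subscript $h$ depend only on $h$.

**(T1)** (Tikhomirov [15, Theorem 1].) Let $y_1,\dots,y_{2l}$ be i.i.d. centred vectors in $\mathbb R^l$ with identity covariance and $E(a^Ty_1)^4\le h\|a\|^4$ for all $a$. With probability at least $1-1/l$, $\|\sum_iy_iy_i^T\|\le C_h(l+\max_i\|y_i\|^2)$.

**(T2)** (Oliveira [13].) Let $y_1,\dots,y_N$ be i.i.d. in $\mathbb R^k$, with $M=Ey_1y_1^T$ and $E(a^Ty_1)^4\le h(a^TMa)^2$ for all $a$. If $N\ge C_hk$, then $N^{-1}\sum_iy_iy_i^T\succeq M/2$ with probability at least $1-2e^{-c_hN}$.

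**(T3)** (Whittle [19].) If $y$ has i.i.d. centred coordinates, then $E(a^Ty)^4\le C\|a\|^4Ey_1^4$ and $E(y^TMy-Ey^TMy)^4\le C\|M\|_{\rm F}^4Ey_1^8$.

Jensen's inequality gives $Em(V)^4\le3$ and $Ee_1^8\le C$. By Condition 3.1(i), and by (T3) applied given $V$,
$$
E(a^TF)^4\le C\|a\|^4,\qquad E(a^Te)^4\le C\|a\|^4 . \tag{B1}
$$
We also need three elementary facts. First, Hölder's inequality gives, for a real random variable $Y$,
$$
E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}. \tag{B2}
$$
Second, if $\operatorname{rank}\mathbf S\le q$ and $Q$ consists of $q$ leading right singular vectors of $\mathbf S+\mathbf H$, then
$$
\|\mathbf S(I-QQ^T)\|\le\sigma_{q+1}(\mathbf S+\mathbf H)+\|\mathbf H\|\le2\|\mathbf H\|. \tag{B3}
$$
Third, if the last row of $G\in\mathcal O_q$ is a positive multiple of $y$, or if $y=0$, then for every $t>0$,
$$
\min_{O\in\mathcal O_p}\|G-O^\sharp\|_{\rm F}\le2\sqrt2\,\min\{1,\|ty-u\|\}. \tag{B4}
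$$
To see this, let $w$ be the last row of $G$, and let $G_0$ be a planar rotation taking $w$ to $u$. Then $GG_0^T$ fixes $u$, so it has the form $O^\sharp$. Moreover, $\|G_0-I\|_{\rm F}=\sqrt2\|w-u\|$ and $\|w-u\|\le2\min\{1,\|ty-u\|\}$.

A block of observations is written $\mathbf X=\mathbf FB^T+\mathbf ED$, and $\Omega$ denotes the diagonal matrix of its row weights.

**Lemma B.1.** *Assume Condition 3.1. Let $\omega:\mathbb R^d\to[0,1]$ be any weight function with $\omega(x)^2\|x\|^2\le\ell d$, where $\ell\ge1$. Let $T$ be a fixed $d\times k$ matrix with $\|T\|\le1$. For a block of $N$ observations, with probability at least $1-C/N$,*
$$
\|\Omega\mathbf EDT\|^2\le C(N+\ell k).
$$

**Proof.** Put $y=\omega(X)T^TDe$, $v=E(e_1^2\mid V)$ and $k_0=\|DT\|_{\rm F}^2\le\min(k,d)$. Define $\Theta_1,\Theta_2$ by
$$
\|T^TDe\|^2=k_0v+\Theta_1,\qquad \|De\|^2+2F^TB^TDe=\|\gamma\|^2v+\Theta_2 .
$$
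Since $BF=E(X\mid Z,V)$, we have $E\|BF\|^8\le E\|X\|^8\le Cd^4$. Applying (T3) given $(Z,V)$, followed by the Cauchy–Schwarz inequality, gives $E\Theta_1^4\le Ck_0^2$ and $E\Theta_2^4\le Cd^2$.

Now $\|X\|^2\ge\xi dv+\Theta_2$. It follows that
$$
\|y\|^2\le\ell k/\xi+\Theta,\qquad \Theta=|\Theta_1|+k_0|\Theta_2|/(\xi d),\qquad E\Theta^4\le Ck^2 .
$$
Set $l=N+k$ and extend the block to $2l$ observations. By Markov's inequality and a union bound, $\max_{i\le2l}\|y_i\|^2\le\ell k/\xi+l$ except with probability at most $C/l$.

Regard $y$ as a vector in $\mathbb R^l$, and let $M=Eyy^T\preceq I$. Take an independent uniform sign $\tau_0$ and an independent vector $\tau$ of $l$ uniform signs. The vectors $y^\pm=\tau_0y\pm(I-M)^{1/2}\tau$ satisfy the assumptions of (T1), by (B1). They also satisfy
$$
\|y^\pm\|^2\le2\|y\|^2+2l,\qquad 2yy^T\preceq y^+(y^+)^T+y^-(y^-)^T .
$$
Applying (T1) to each of them proves the lemma. □

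**Proof of Lemma 3.2.** For the weights (2.3), $E\omega(X)^{-2}=2$. For a unit vector $a$, the Cauchy–Schwarz inequality, (B1) and (B2) give
$$
E[\omega(X)^2(a^TF)^2]\ge(E|a^TF|)^2/2\ge c .
$$
Thus (T2) applies to $\omega(X)F$.

Let $P$ project onto the column space of $\Pi B$. Apply Lemma B.1 to $I_d$, to an orthonormal basis of that space, and, conditionally on $\mathbf X$, to $T$. With probability at least $1-C/N$,
$$
\sigma_q(\Omega\mathbf F),\ \sigma_q(\Omega'\mathbf F')\ge c\sqrt N,\qquad \|\Omega\mathbf ED\|^2\le C(N+d),
$$
$$
\|\Omega\mathbf EDP\|^2\le CN,\qquad \|\Omega'\mathbf E'DT\|^2\le CN .
$$
We work on this event.

Put $\mathbf M=\tilde{\mathbf X}\Pi$. Then $\mathbf MP=\Omega\mathbf F(\Pi B)^T+\Omega\mathbf EDP$. Since $r\le c$ makes $s$ large, $\sigma_q(\mathbf MP)\ge c\sqrt{Ns}$. For each $y$ in the range of $P$, there is therefore a vector $a$ with $P\mathbf M^Ta=y$ and $\|a\|^2\le C\|y\|^2/(Ns)$. It satisfies $a^T\mathbf My=\|y\|^2$ and
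$$
a^T(\mathbf M\mathbf M^T+dI)a=\|y\|^2+\|(I-P)\Pi D\mathbf E^T\Omega a\|^2+d\|a\|^2\le Cs\kappa\|y\|^2 .
$$
The Cauchy–Schwarz inequality now gives $\|y\|^2\le Cs\kappa\|T^Ty\|^2$. Take $y=\Pi Bz$ and use $T^T\Pi=T^T$ to obtain
$$
\|Bz\|^2\le Cs\kappa\|T^TBz\|^2,\qquad z\in\mathbb R^q. \tag{B5}
$$

The signal part of $\tilde{\mathbf X}'T$ is $\mathbf S=\Omega'\mathbf F'B^TT$. Its row space is the range of $T^TB$, and (B5) gives $\sigma_q(\mathbf S)\ge c\sqrt{N/\kappa}$. By (B3), each $w$ in this space satisfies
$$
\|(I-QQ^T)w\|\le C\sqrt\kappa\,\|w\|\le\|w\|/2 .
$$
Hence (B5) remains true with $U$ in place of $T$, and $U^TB$ is invertible. For $z=A^Tx$ we have $U^TBz=U^Tx$ and $\|U^Tx\|\le\|T^Tx\|$. This proves (3.1). □

**Proof of Lemma 3.3.** *Step 1: the event.* Let $b_j^T$ be row $j$ of $B$, and put $a_j=(B^TB)^{-1/2}b_j$. Then $\sum_ja_ja_j^T=I_q$ and $\|a_j\|^2\le1/s$, so
$$
E\Big\|\sum_j\chi_ja_ja_j^T\Big\|_{\rm F}^2=\sum_j\|a_j\|^4\le q/s .
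$$
With probability at least $1-4q/s$, this norm is at most $1/2$, and then $B^T\Pi_\pm B\succeq B^TB/4$ for both signs. Let $\mathcal E_1$ be the event that these inequalities hold and that the conclusion of Lemma 3.2 holds for $U_\pm$, with weights $A_\pm$. It depends only on $\chi$ and blocks 2 and 3.

For the observations in block 4, put $v_i=E(e_{i1}^2\mid V_i)$ and $w_i=E(e_{i1}^4\mid V_i)$, with averages $\bar v$ and $\bar w$. By Chebyshev's inequality, $\mathcal E_2=\{\bar v\ge\xi/2,\ \bar w\le Ee_1^4+1\}$ has probability at least $1-C/N$. The event $\mathcal E'=\mathcal E\cap\mathcal E_1\cap\mathcal E_2$ has the required probability.

*Step 2: decomposition of $g$.* For $j\in J_\pm$, write
$$
g_j=\gamma_j\rho_j+\beta_j,\qquad \rho_j=\|M_\pm\mathbf E_{4,j}\|/\sqrt N,\qquad |\beta_j|\le\|M_\pm\mathbf F_4b_j\|/\sqrt N. \tag{B6}
$$
Let $\mathcal F_\pm$ be generated by $\chi$, blocks 1 to 3, the variables $(Z_i,V_i)$ of block 4, and the columns of $\mathbf E_4$ indexed by $J_\mp$. Since $U_\mp=\Pi_\mp U_\mp$, the projection $M_\pm$ is $\mathcal F_\pm$-measurable. So are $A$ and $\mathcal E'$. Given $\mathcal F_\pm$, the variables $\rho_j$, $j\in J_\pm$, are i.i.d. Denote their common conditional mean by $\mu_\pm$.

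The projection $I-M_\pm$ has rank at most $q$, so its squared diagonal entries sum to at most $q$. On $\mathcal E'$, therefore,
$$
E(\rho_j^2\mid\mathcal F_\pm)=\frac1N\sum_i(M_\pm)_{ii}v_i\ge\bar v-\sqrt{q\bar w/N}\ge\xi/4,\qquad E(\rho_j^4\mid\mathcal F_\pm)\le\bar w\le C .
$$
By (B2), $\mu_\pm\ge c$. Put $\mu=(\mu_++\mu_-)/2$ and $t=\sqrt\eta/\mu$ on $\mathcal E'$, and $t=1$ elsewhere. Let $\zeta_\pm$ have coordinates $(\rho_j-\mu_\pm)1\{j\in J_\pm\}$. Since $\sqrt\eta\,A^T\gamma=u$, on $\mathcal E'$ we have
$$
tA^Tg-u=\frac{\sqrt\eta}{\mu}A^T\Big\{\frac{\mu_+-\mu_-}2D\chi+D\zeta_++D\zeta_-+\beta\Big\}. \tag{B7}
$$

On $\mathcal E$, (3.1) gives $\|A\|_{\rm F}^2\le Cq\kappa$. The signs $\chi$ are independent of $(A,\mathcal E)$, and $|\mu_+-\mu_-|\le2\mu$. The first term in (B7) thus has second moment at most $Cq\kappa$ on $\mathcal E'$. The same bound holds for the next two terms, because given $\mathcal F_\pm$ the coordinates of $\zeta_\pm$ are independent and centred, with bounded variances on $\mathcal E'$.

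*Step 3: the remainder.* On $\mathcal E_1$, the projection $M_\pm$ annihilates $\mathbf X_4A_\mp=\mathbf F_4+\mathbf E_4DA_\mp$. By (B6), $|\beta_j|\le\|\mathbf E_4DA_\mp b_j\|/\sqrt N$ for $j\in J_\pm$. Block 4 is independent of $(A_\pm,\mathcal E_1)$, so (3.1) yields
$$
E[\|\beta\|^21_{\mathcal E_1}]\le E\big[(\|BA_+^T\|_{\rm F}^2+\|BA_-^T\|_{\rm F}^2)1_{\mathcal E_1}\big]\le Cqs\kappa . \tag{B8}
$$
Write $\beta=Bz+\beta_\perp$ with $B^T\beta_\perp=0$. Let $T$ be the matrix (2.4) built from block 1. On $\mathcal E$,
$$
\|A^T\beta\|^2\le2\|\beta\|^2/s+C\kappa\|T^T\beta_\perp\|^2 .
$$
Since $\tilde{\mathbf X}_1\beta_\perp=\Omega_1\mathbf E_1D\beta_\perp$, we always have
$$
\|T^T\beta_\perp\|^2\le\min\{\|\beta\|^2,\ \|\mathbf E_1D\beta_\perp\|^2/d\}.
$$
The pair $(\beta,\mathcal E_1)$ is independent of block 1. Given this pair, the mean of the right side is at most $\min(1,N/d)\|\beta\|^2$. Finally, $\kappa\min(1,N/d)\le2/s$. Together with (B8), this gives
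$$
E[\|A^T\beta\|^21_{\mathcal E'}]\le\frac Cs\,E[\|\beta\|^21_{\mathcal E_1}]\le Cq\kappa .
$$
Substitution in (B7) completes the proof. □

**Proof of Theorem 3.4.** We first obtain a crude bound by a leverage argument of the kind used in [7]. Suppose $N\ge q$, since otherwise $L(\hat F)=q$ and $r\ge c$. Given blocks 1 and 2, the new vector $U^TX$ and the $N$ rows of $\mathbf X_4U$ are exchangeable. Their $N+1$ leverages sum to at most $q$. When $W$ is defined, the leverage of the new vector is $a/(1+a)$, where $a=\|W^TX\|^2/N$. Since $\min(a,1)\le2a/(1+a)$,
$$
E[\|\hat F(X)\|^2\mid\mathbf X_1,\mathbf X_2]\le2q,\qquad E[L(\hat F)\mid\mathbf X_1,\mathbf X_2]\le6q .
$$
This proves the theorem when $r>c$. Assume from now on that $r\le c$. The same bound shows that $\mathcal E^c$ contributes at most $Cq/N$ to the risk.

On $\mathcal E$, condition on blocks 1 and 2, and let $Y=A^TX=F+A^TDe$. Its covariance is $I+\Psi$ with $0\preceq\Psi\preceq C\kappa I$, and $E(a^TY)^4\le C\|a\|^4$. The matrix $\hat\Sigma=A^T\mathbf X_4^T\mathbf X_4A/N$ therefore satisfies
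$$
E\|\hat\Sigma-I\|_{\rm F}^2\le\|\Psi\|_{\rm F}^2+E\|Y\|^4/N\le Cqr . \tag{B9}
$$
By (T2), $\hat\Sigma\succeq I/2$ except with probability at most $2e^{-cN}$. Because $L(\hat F)\le2N+2q$, the exceptional event contributes at most $C/N$.

Suppose that $\hat\Sigma\succeq I/2$. Then $\|\hat\Sigma^{-1/2}-I\|_{\rm F}\le C\|\hat\Sigma-I\|_{\rm F}$. The matrices $W$ and $A\hat\Sigma^{-1/2}$ have the same column space, and both give scores with identity second moment matrix on block 4. They thus differ by an orthogonal factor. Consequently,
$$
GW^TX=G'\hat\Sigma^{-1/2}Y,
$$
where $G'\in\mathcal O_q$ satisfies the assumption of (B4) with $y=\hat\Sigma^{-1/2}A^Tg$. For the minimising $O$ in (B4),
$$
\begin{aligned}
E[\|GW^TX-O^\sharp F\|^2\mid\mathcal D]
&=\|G'\hat\Sigma^{-1/2}-O^\sharp\|_{\rm F}^2+\operatorname{tr}(\hat\Sigma^{-1}\Psi)\\
&\le C\big(\|\hat\Sigma-I\|_{\rm F}^2+\min\{1,\|tA^Tg-u\|^2\}+q\kappa\big).
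\end{aligned}
$$
By (B9) and Lemma 3.3, the right side contributes at most $Cqr$ in expectation. Here the minimum is bounded by one outside $\mathcal E'$.

Projection onto a ball is a contraction, so
$$
\|\hat F(X)-O^\sharp F\|\le\|GW^TX-O^\sharp F\|+(\|F\|-\sqrt N)_+ .
$$
The last term has second moment at most $E\|F\|^4/N\le Cq^2/N$. Since $q\le2p$, the theorem follows. □

**Proof of Theorem 3.5.** All constants in this proof are absolute, and $c_0$ is sufficiently small. All linking copulas are Gaussian, so that $\epsilon_j=\sqrt\eta Z_0+\sqrt{1-\eta}\,\zeta_j$ with independent standard normal variables $Z_0,\zeta_j$. Let $\mathcal R$ be the supremum of $EL_G(f)$ over such models in $\mathcal M(d,p,s)$, and assume that it is finite.

We may assume $n\ge C_1p$ for a large integer $C_1$. Indeed, a rule can ignore extra observations, and increasing $n$ to $C_1p$ reduces $\min(1,r)$ by a factor of at most $C_1$.

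Draw a second independent sample $X_1',\dots,X_n'$, with Gaussian factor matrix $\mathbf Z'$. Let $\mathbf f$ have rows $f_G(X_i')^T$, and let $O$ attain the minimum in $L_G(f)$. For every model in the class,
$$
E\|\mathbf fO-\mathbf Z'\|_{\rm F}^2\le n\mathcal R . \tag{B10}
$$

*Step 1: the term $\kappa$.* Take $\eta=1/2$ and $\lambda_{jk}=(2s/d)^{1/2}\tau_{jk}$, with independent uniform signs $\tau_{jk}$. Then $\gamma_j^2=1-2ps/d\ge1/2$. Let $\mathcal G$ be the event that the $d\times q$ matrix $(\tau,\mathbf 1)$ has Gram matrix at least $dI/2$. On $\mathcal G$, the model belongs to $\mathcal M(d,p,s)$. By (T2), $P(\mathcal G^c)\le2e^{-cd}$, and $\mathcal A=\{\mathbf Z'^T\mathbf Z'\succeq nI/2\}$ has probability at least $7/8$.

Suppose that $\mathbf Z'$ is revealed, and let $\hat O$ minimise $\|\mathbf f\hat O-\mathbf Z'\|_{\rm F}$ over $\mathcal O_p$. On $\mathcal A$, the triangle inequality gives $\|\hat O-O\|_{\rm F}^2\le8\|\mathbf fO-\mathbf Z'\|_{\rm F}^2/n$. For a further independent observation, (B10) then yields
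$$
E[\|\hat O^Tf_G(X)-Z\|^21_{\mathcal A\cap\mathcal G}]\le18\mathcal R .
$$
Obtain $\tilde Z$ by clipping each coordinate of $\hat O^Tf_G(X)$ to $[-\sqrt d,\sqrt d]$. We have $E(|Z_k|-\sqrt d)_+^2\le3/d$ and $(d+1)P(\mathcal G^c)\le C/d$. Hence
$$
E[\|\tilde Z-Z\|^21_{\mathcal A}]\le36\mathcal R+Cp/d . \tag{B11}
$$

Fix $k$, and put $z=Z_k$ for the further observation. Reveal all factors of the $2n+1$ observations except $z$, and all signs except $\tau_j=\tau_{jk}$, $j\le d$. After subtracting known terms and dividing by the noise standard deviation, the data are
$$
x_{ij}=\alpha\tau_jZ_{ik}+\zeta_{ij}\quad(i\le2n),\qquad x_j=\alpha\tau_jz+\zeta_j,
$$
where $\alpha^2\le8s/d\le1$. Put $y_j=\alpha\sum_iZ_{ik}x_{ij}$ and $\nu=\alpha^2\sum_iZ_{ik}^2$. Given $\tau_j$ and the revealed variables, $y_j\sim N(\tau_j\nu,\nu)$.

Given $z$ and the revealed variables, the columns are independent. The likelihood of column $j$ is proportional to $e^{-\alpha^2z^2/2}\cosh(y_j+\alpha zx_j)$, and its score is
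$$
\alpha x_j\tanh(y_j+\alpha zx_j)-\alpha^2z .
$$
The variance of the score is at most the second moment of its first term. The total Fisher information $\mathcal I$, averaged over $z$ and the revealed variables, therefore satisfies
$$
E\mathcal I\le d\alpha^2E\big[x_1^2\min\{1,(y_1+\alpha zx_1)^2\}\big]\le Cd\alpha^2\min(1,n\alpha^2)\le C/\kappa .
$$
For the middle inequality, we used $Ex_1^2\le2$, $Ez^2x_1^4\le C$, the independence of $x_1^2$ and $y_1^2$, and $Ey_1^2=E(\nu+\nu^2)\le Cn\alpha^2$ when $n\alpha^2\le1$.

For a standard normal prior, the van Trees inequality [8] bounds the Bayes squared error below by $1/(1+\bar{\mathcal I})$, where $\bar{\mathcal I}$ is the information averaged over the prior. Apply it given the revealed variables, which determine $\mathcal A$. The Cauchy–Schwarz inequality then gives
$$
E[(\tilde Z_k-Z_k)^21_{\mathcal A}]\ge\frac{P(\mathcal A)^2}{1+E\mathcal I}\ge c\min(1,\kappa).
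$$
Sum over $k$ and compare with (B11). Since $1/d\le c_0/s\le c_0\min(1,\kappa)$, a sufficiently small $c_0$ gives
$$
\mathcal R\ge cp\min(1,\kappa)\ge cp/s . \tag{B12}
$$

*Step 2: models for the term $p/n$.* Let $b=\lfloor d/(2p)\rfloor$, so that $b\ge4s$. Choose $\Lambda_0$ with signed coordinate vectors of $\mathbb R^p$ as rows, each of the $2p$ such vectors occurring $b$ times among the first $2bp$ rows. For a symmetric $R$ with constant diagonal $\varrho$ and $\|R-I\|\le1/2$, define $P_R$ by
$$
2X=\Lambda_0R^{1/2}Z+\sqrt{3-\varrho}\,Z_0\mathbf 1+\zeta,\qquad \zeta\sim N(0,I_d).
$$
This is model (2.1) with $\gamma_j^2=1-\varrho/4$ and $\eta=(3-\varrho)/(4-\varrho)\in[3/5,5/7]$. The first $2bp$ rows give $B^TB\succeq bI/4$, so the model is in the class.

The law of $X$ depends on $R$ only through that of $(R^{1/2}Z,\sqrt{3-\varrho}\,Z_0)$. Data processing and the formula for the Gaussian Kullback–Leibler divergence give
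$$
\mathrm{KL}(P_R\,\|\,P_I)\le\|R-I\|_{\rm F}^2 .
$$
We claim that there is a finite family of such matrices, with pairwise squared Frobenius distances at least $cp^2/n$, for which every test based on $2n$ observations has maximal error probability at least $1/4$. We use the standard testing inequalities in [16, Chapter 2]. Let $p_0$ be a large constant.

For $p\le p_0$, take $I$ and $(1+(8np)^{-1/2})I$. The divergence for $2n$ observations is at most $1/4$, and Pinsker's inequality proves the claim.

For $p>p_0$, put $k_1=p(p-1)/2$. At least half of the $2^{k_1}$ symmetric sign matrices $\Xi$ with zero diagonal satisfy $\|\Xi\|\le C\sqrt p$ [18, Section 4.4]. By Hoeffding's inequality, a Hamming ball of radius $k_1/4$ contains at most a fraction $e^{-k_1/8}$ of all these matrices. Greedy selection therefore gives at least $e^{k_1/8}/2$ matrices that obey the norm bound and are $k_1/4$ apart in Hamming distance. Take $R=I+(c_1/n)^{1/2}\Xi$ with $c_1$ small. These matrices are admissible and have the required separation. The divergences from $P_I$ for $2n$ observations are at most $4c_1k_1$, so Fano's inequality proves the claim.

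*Step 3: from proxies to a test.* Let $Y$ be $b^{-1}$ times the sum, over $j\le2bp$, of $X_j$ times row $j$ of $\Lambda_0$. Under $P_R$, $Y$ equals $R^{1/2}Z$ plus independent $N(0,I/(2b))$ noise. Let $\mathbf Y$ contain these vectors for the second sample. Choose $\hat R$ in the family to minimise
$$
H(R)=\min_{O'\in\mathcal O_p}\|\mathbf fO'-\mathbf YR^{-1/2}\|_{\rm F}.
$$
Under $P_R$, (B10) and (B12) give $EH(R)^2\le2n\mathcal R+2np/b\le Cn\mathcal R$.

For some $R$ in the family, $P_R(\hat R\ne R)\ge1/4$. By (T2), $\mathbf Y^T\mathbf Y\succeq nI/4$ with probability at least $7/8$. When both events occur,
$$
2H(R)\ge H(R)+H(\hat R)\ge\frac{\sqrt n}2\min_{O'}\|R^{-1/2}O'-\hat R^{-1/2}\|_{\rm F}\ge c\sqrt n\,\|R-\hat R\|_{\rm F}\ge cp .
$$
The third inequality holds because $M\mapsto(MM^T)^{-1}$ is Lipschitz in Frobenius norm on matrices with singular values in $[1/2,2]$. The two events occur together with probability at least $1/8$. Hence $\mathcal R\ge cp^2/n$, which together with (B12) proves the theorem. □

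**Proof of Theorem 3.7.** Put $r^*=1/s+d\log n/(ns)$. Since $qs\le d$ and $n\ge2$, we have $q/n\le2r^*$. Write
$$
\hat{\mathbf X}=\mathbf FB^T+\mathbf H,\qquad \mathbf H=\mathbf ED+\boldsymbol\Delta,\qquad \boldsymbol\Delta=\hat{\mathbf X}-\mathbf X .
$$

We first bound the two parts of $\mathbf H$. The normal quantile is a Lipschitz function of the logit. The logit of the $k$th uniform order statistic has the law of $\log\Gamma_k-\log\Gamma'_{n+1-k}$, for independent gamma variables with the indicated shapes. Since $E\log^2(\Gamma_k/k)\le C/k$, summing over ranks and columns gives $E\|\boldsymbol\Delta\|_{\rm F}^2\le Cd\log n$.

Jensen's inequality gives $E\exp(\|X\|^2/(4d))\le\sqrt2$. Thus all rows satisfy $\|X_i\|^2\le8d\log n$, except with probability at most $\sqrt2/n$. Apply Lemma B.1 with $\omega(x)=1\{\|x\|^2\le8d\log n\}$ and $T=I$. It shows that $\|\mathbf ED\|^2\le C(n+d\log n)$ on an event $\mathcal B$ of probability at least $1-C/n$. Consequently,
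$$
\theta^2=\frac{\|\mathbf H\|^2+\|\boldsymbol\Delta\|_{\rm F}^2}{ns}\qquad\text{satisfies}\qquad E[\theta^21_{\mathcal B}]\le Cr^* .
$$

Let $\hat\Sigma=\mathbf F^T\mathbf F/n$, and write $\mathbf F=\sqrt nK_0\hat\Sigma^{1/2}$ with $K_0^TK_0=I$. By (B1),
$$
E\|\mathbf F/\sqrt n-K_0\|_{\rm F}^2\le E\|\hat\Sigma-I\|_{\rm F}^2\le Cq^2/n\le Cqr^* .
$$
It remains to bound the mean of $\min_O\|KG^T-K_0O^\sharp\|_{\rm F}^2$ by $Cqr^*$. This quantity never exceeds $4q$. We may therefore assume that $r^*$ is small and discard events of probability at most $Cr^*$. By (T2) and Markov's inequality, we can work on $\mathcal B\cap\{\hat\Sigma\succeq I/2,\ \theta\le1/8\}$.

The transpose of (B3) gives $\|(I-KK^T)\mathbf FB^T\|\le2\|\mathbf H\|$, and hence $\|(I-KK^T)K_0\|\le2\sqrt2\,\theta$. Multiplying $K$ and $G$ on the right by the same orthogonal matrix leaves (2.6) unchanged. By aligning principal vectors, we may thus assume $\|K-K_0\|\le4\theta$. Now
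$$
\hat B=B\hat\Sigma^{1/2}K_0^TK+\mathbf H^TK/\sqrt n,\qquad \sigma_q(\hat B)=\sigma_q(\hat{\mathbf X})/\sqrt n\ge\sqrt s/2 .
$$
It follows that $\hat B^+B=(I-\hat B^+\mathbf H^TK/\sqrt n)(K_0^TK)^{-1}\hat\Sigma^{-1/2}$, so
$$
\|\hat B^+B-I\|\le C(\theta+\|\hat\Sigma-I\|_{\rm F}). \tag{B13}
$$

Next, put $g_j^0=\gamma_j\|\mathbf E_j\|/\sqrt n$. The identity
$$
(I-KK^T)\hat{\mathbf X}-\mathbf ED=(I-KK^T)\mathbf FB^T-KK^T\mathbf H+\boldsymbol\Delta
$$
gives $\|\hat g-g^0\|\le4\theta\sqrt{qs}$, because the first two matrices on the right have rank at most $q$. Also,
$$
E\|g^0-\sqrt{1-\eta}\,\gamma\|^2\le\frac{d\operatorname{Var}(e_1^2)}{n(1-\eta)}\le Cd/n .
$$
With $t=\sqrt{\eta/(1-\eta)}$,
$$
t\hat B^+\hat g-u=(\hat B^+B-I)u+t\hat B^+(\hat g-\sqrt{1-\eta}\,\gamma).
$$
By (B13) and $\|\hat B^+\|\le2/\sqrt s$, this vector has second moment at most $Cqr^*$ on our event. The theorem follows from (B4) and $\|K-K_0\|_{\rm F}^2\le16q\theta^2$. □
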